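# CONVERGENCE OF THE BARRIER-PROJECTION METHOD FOR A CLASS OF DEGENERATE CONVEX PROBLEMS WITH NON-LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**1.** This paper deals with the convex problem

$$\min_{x\in X}F(x),\qquad X=\{x\in E_n:\ g(x)=0,\ h(x)\le 0,\ x\ge 0\}.\tag{1}$$

Put $X^0=\{x\in X: h(x)<0,\ x>0\}$ and $R=[g,h]$. The columns of $R_x$ are the gradients of the components of $R$, the matrix $D(a)$ is diagonal with diagonal $a$, and a prime means transposition. Evtushenko [1] proposed to solve (1) by following a trajectory of the system

$$\dot x=-D(x)[F_x+R_xw],\qquad [R_x'D(x)R_x-D(R)]\,w=-R_x'D(x)F_x,\qquad x(0)=x_0\in X^0.\tag{2}$$

The following assumptions hold throughout:

- $F$ is convex and continuously differentiable on $E_n$;
- $g$ is affine, with linearly independent gradients;
- the components of $h$ are convex on $E_n$ and have locally Lipschitz gradients;
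- the set $Z=\{x\in X:F(x)\le F(x_0)\}$ is bounded.

On $X^0$ the matrix in (2) is positive definite, and the vector field is continuous and tangent to $\{g=0\}$. By $x(t)$ we mean any maximal solution in $X^0$. Let $F_*$ be the optimal value of (1) and $X_*$ its solution set. Write all the inequalities as $c_j(x)\ge0$, $j\in[1:N]$, so that each $c_j$ is a coordinate $x^i$ or a function $-h^k$.

**Definition:** The constraint qualification holds at $x\in X$ if the gradients of the components of $g$ and of the active $c_j$ are linearly independent.

At such a point the matrix in (2) is still positive definite (cf. [1, Lemma 1]). Hence $w$ and the vector field extend continuously to a neighborhood of the point in $X$. Zeros of the extended field are called equilibria.

The global part of Theorem 1 in [1] requires strict convexity of $F$ and $X$, the constraint qualification on all of $X$, and finitely many equilibria. We remove the first requirement and confine the other two to points of a special kind.

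**Definition:** A constraint $c_j$ is *curved* if it is not affine. Two curved constraints are *similar* if $c_j-\kappa c_k$ is affine for some $\kappa>0$. A point of $X$ is *mixed* if two curved constraints that are not similar are active there.

**Theorem 1:** Suppose that at each mixed point of $Z\setminus X_*$ the constraint qualification holds and some neighborhood contains only finitely many equilibria. Then $x(t)$ exists and lies in $X^0$ for all $t\ge0$, and

$$F(x(t))\to F_*,\qquad \operatorname{dist}(x(t),X_*)\to0 .$$

In particular, if (1) has a unique solution, then $x(t)$ converges to it.

There are no mixed points if $h$ has one non-linear component and any number of affine ones. There are none either if every non-linear component has the form $\|x-a\|^2-r^2$. In these cases Theorem 1 allows arbitrary degeneracy and continua of equilibria, and so do parts (a), (b) and (d) of the next theorem.

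**Theorem 2:** Let the assumptions of Theorem 1 hold and let no point of $X_*$ be mixed. Then $F(x(t))-F_*$ is

(a) $o(t^{-1/2})$;

(b) $o(t^{-2/3})$, if $F_x$ is locally Lipschitz;

(c) $o(t^{-4/5})$, if $F_x$ is locally Lipschitz, the solution is unique and only one inequality is active there;

(d) $o(t^{-1})$, if some Kuhn–Tucker vector has a positive component for a curved constraint, or if no curved constraint is active at any solution.

The estimate (c) is exact. Thus the usual $O(1/t)$ bound for convex gradient flows fails for (2), even with one curved constraint.

**Theorem 3:** Let $\omega(t)>0$ tend to zero as $t\to\infty$. There is a problem (1) in $E_3$, with no equalities and a scalar $h$, that satisfies the assumptions of Theorem 2(c) and the constraint qualification on all of $X$, and for which

$$F(x(t_k))-F_*\ge\omega(t_k)\,t_k^{-4/5}$$

for some $x_0\in X^0$ and some sequence $t_k\to\infty$.

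When all constraints are affine, (2) is a Hessian Riemannian gradient flow. Convergence with an $O(1/t)$ estimate and no constraint qualification is then known from Alvarez, Bolte and Brahic [2]; see also [3]. Curved sets are treated in [2] by a different flow, which uses second derivatives of the constraints. Evtushenko and Zhadan [4] study local convergence of barrier-projection methods at regular solutions. The discrete methods of [5, 6] concern linear constraints, and the convergence theorem for mirror flows in [7] assumes a definable objective and a separable kernel. We know of no published global theorem or rate for (2) that covers degenerate problems with curved constraints.

Our starting point is the entropy Lyapunov function used in [2, 3]. With curved constraints its derivative acquires a term of indefinite sign, and most of the proof is spent on that term. A trajectory can remain near a constraint long after its multiplier has turned negative. A related memory effect underlies the non-convex counterexample of [8] for another method.

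Compared with [1], we assume Lipschitz gradients of $h$ instead of uniqueness of trajectories, and convexity of the constraint functions rather than of the set. The local non-convex assertion of [1] is not considered. We do not claim that the exponents in (a) and (b) are exact, or that $x(t)$ has a single limit point when $X_*$ is not a singleton.

**2.** This section collects the basic identities. The letter $C$ denotes positive constants independent of $t$, and $L=\{d:g_x'd=0\}$.

For $c_j=-h^k$ let $v_j$ be the corresponding component of $w$. For $c_j=x^i$ let $v_j$ be the $i$-th component of $F_x+R_xw$. System (2) gives $\dot R=-D(R)w$, and therefore

$$\dot c_j=-c_jv_j,\qquad F_x'd=\sum_j v_j\nabla c_j'd\quad(d\in L).\tag{3}$$

Taking $d=\dot x$ gives $\dot F=-\sigma^2$, where $\sigma=(\sum_jc_jv_j^2)^{1/2}$. So $x(t)\in Z$, the integral of $\sigma^2$ is finite, and

$$|v_j|\le\frac{\sigma}{\sqrt{c_j}},\qquad \Big|\frac{d}{dt}\sqrt{c_j}\Big|\le\frac\sigma2,\qquad \|\dot x\|\le C\sigma,\qquad S(t):=\int_0^t\sigma\le C\sqrt t.\tag{4}$$

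Put $B_f(y,x)=f(y)-f(x)-f_x(x)'(y-x)$. If $f$ is convex with a locally Lipschitz gradient, then on bounded sets

$$C^{-1}\|f_x(y)-f_x(x)\|^2\le B_f(y,x)\le\|f_x(y)-f_x(x)\|\,\|y-x\|.\tag{5}$$

These inequalities are standard. The left one follows by applying a short gradient step to the non-negative function $B_f(\cdot,x)$.

Write each $c_j$ as an affine function minus $\kappa_j\varphi_j$. For a curved constraint, $\kappa_j>0$ and $\varphi_j$ is a convex function shared by its whole similarity class. For an affine constraint, $\kappa_j=0$ and $\varphi_j=0$. With $B_j=B_{\varphi_j}$, formula (3) yields, for $y\in X$,

$$F_x(x)'(y-x)=\sum_jv_j\,[\,c_j(y)-c_j(x)+\kappa_jB_j(y,x)\,].\tag{6}$$

Choose $M$ larger than all $c_j$ on $Z$ and set

$$u_j=\ln(M/c_j)>0,\qquad U=\sum_j\kappa_ju_j,\qquad \rho(t)=F(x(t))-F_\infty,$$

where $F_\infty$ is the limit of $F$ along the trajectory. Then $\dot u_j=v_j$ and $\dot\rho=-\sigma^2$.

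**Lemma 1:** The trajectory exists in $X^0$ for all $t\ge0$. If $\rho=o(1/t)$, then $F_\infty=F_*$.

*Proof.* Fix $y\in X^0$. Put $b_j=c_j(y)+\kappa_jB_j(y,x)\ge c_j(y)>0$ and $W=\sum_j(b_ju_j+c_j)$. Since $|\dot b_j|\le C\sigma$ almost everywhere, (6) and convexity give $\dot W\le F(y)-F(x)+C\sigma W$. Hence

$$0\le W(t)e^{-CS(t)}\le W(0)+\int_0^t[F(y)-F(x(s))]\,e^{-CS(s)}\,ds.$$

On a bounded time interval all $u_j$ are therefore bounded, and $x(t)$ stays in a compact subset of $X^0$. This proves existence.

If $F_\infty>F_*$, choose $y\in X^0$ with $F(y)<F_\infty$ on the segment from a solution to $x_0$. The same inequality shows that $e^{-CS}$ is integrable on $[0,\infty)$. But $\rho=o(1/t)$ implies $S(2t)-S(t)\le\sqrt{t\rho(t)}\to0$. Then $S(t)=o(\ln t)$, a contradiction. ∎

If $\rho$ vanishes at a finite time, Theorems 1 and 2 follow from Lemma 1. We therefore assume $\rho>0$. Let $\Omega$ be the set of limit points of $x(t)$. It is compact and connected, and $F=F_\infty$ on it. The next lemma is the classical argument for isolated equilibria.

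**Lemma 2:** Under the assumptions of Theorem 1, if $F_\infty>F_*$, then $\Omega$ contains no mixed point.

*Proof.* Let $\bar x\in\Omega$ be mixed. Near $\bar x$ the $v_j$ and $\sigma$ are continuous functions on $X$. Suppose $\sigma>0$ at a nearby point of $\Omega$. On a small ball about that point, $\sigma$ is bounded away from zero and the speed is bounded. The trajectory then spends infinite total time in the ball, contrary to $\int\sigma^2<\infty$.

Thus all points of $\Omega$ near $\bar x$ are equilibria. There are finitely many of them, so connectedness gives $\Omega=\{\bar x\}$. Now $\dot u_j\to v_j(\bar x)$, and $u_j>0$ forces $v_j(\bar x)\ge0$. Together with $\sigma(\bar x)=0$ and (3), these are the Kuhn–Tucker conditions. Hence $\bar x\in X_*$, a contradiction. ∎

**3.** We next describe the trajectory at moments when it moves slowly. The exponent $\beta$ below may always be taken equal to $1$. The value $\beta=1/2$ is also allowed when $F_\infty=F_*$ and $F_x$ is locally Lipschitz.

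**Definition:** A *test pair* is a pair $(p,\eta)$ with $p\in X$ and $\eta>0$ such that

$$\gamma_j:=c_j(p)-\kappa_j\eta\ge0\quad\text{for all }j,\qquad F_x(x(t))'(p-x(t))\le C\rho(t)^{1-\beta}\quad\text{for all }t.\tag{7}$$

Its *support* is the set $\{j:\gamma_j>0\}$.

**Lemma 3:** Let $t_k\to\infty$ and $\sigma(t_k)=O(\rho(t_k))$, and let $x(t_k)$ converge to a point $\bar x$ that is not mixed. Then a curved constraint is active at $\bar x$. Moreover, there is a test pair with $F_x(\bar x)'(p-\bar x)\le0$ such that, along a subsequence,

$$\dot U/\rho\to-\infty,\qquad c_j/\rho^{2\beta}\to\infty\quad\text{for every }j\text{ in its support}.$$

*Proof.* All asymptotic relations refer to the times $t_k$. Let $A$ be the set of indices active at $\bar x$. Use (6) with $y=\bar x$, noting that $\rho\le F_x(x)'(x-\bar x)$.

For $j\in A$ we have $|v_jc_j|\le\sigma\sqrt{c_j}=o(\rho)$. For $j\notin A$ we have $v_j=O(\rho)$, and the bracket in (6) tends to zero. Consequently

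$$(1-o(1))\rho\le-\sum_{j\in A}\kappa_jv_jB_j(\bar x,x).$$

So $A$ contains curved constraints. They share one function $\varphi$, since $\bar x$ is not mixed. Put $V=\sum_{j\in A}\kappa_jv_j$ and $\psi(x)=B_\varphi(x,\bar x)$. By (5), $B_\varphi(\bar x,x)\le C\sqrt\psi\,\|x-\bar x\|$. Hence, for large $k$,

$$V<0,\qquad\psi>0,\qquad\rho=o(|V|\sqrt\psi).\tag{8}$$

As $\dot U=V+O(\rho)$, it follows that $\dot U/\rho\to-\infty$.

For $j\in A$ we have the exact formula

$$c_j(x)=\nabla c_j(\bar x)'(x-\bar x)-\kappa_j\psi(x).\tag{9}$$

Thus $(x-\bar x,\psi(x))$ belongs to the polyhedral cone

$$\{(d,s)\in L\times E_1:\ \nabla c_j(\bar x)'d-\kappa_js\ge0,\ j\in A\}.$$

This cone has a finite number $q$ of generators. Scale those with $s>0$ so that $s=1$. In a representation of $(x-\bar x,\psi)$ as a non-negative combination of the generators, some generator $(d,1)$ has coefficient at least $\psi/q$. Pass to a subsequence on which this generator is fixed, and put $\pi_j=\nabla c_j(\bar x)'d-\kappa_j\ge0$. By (9),

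$$c_j(x)\ge\pi_j\psi/q\qquad(j\in A).\tag{10}$$

If $\pi_j>0$, then (4), (8) and (10) give $v_j=O(\rho/\sqrt\psi)=o(|V|)$. Substituting $d$ in (3) and differentiating (9), we obtain

$$F_x(x)'d=\sum_{j\in A}\pi_jv_j+V\,(1-\psi_x(x)'d)+O(\rho)=(1+o(1))V.\tag{11}$$

In particular, $V$ is bounded and $F_x(\bar x)'d\le0$.

For a small fixed $\tau>0$ put $p=\bar x+\tau d$ and $\eta=\tau-\psi(p)$. Then $\eta>0$, because $\psi(p)=O(\tau^2)$. By (9), $\gamma_j=\tau\pi_j$ for $j\in A$, while $\gamma_j>0$ for $j\notin A$. Hence $p\in X$.

If $\beta=1$, the second inequality in (7) is trivial, and (8) gives $\rho^2=o(\psi)$.

If $\beta=1/2$, then $\bar x$ is optimal. Feasibility of $p$ gives $F_x(\bar x)'d\ge0$, so $F_x(\bar x)'d=0$. Along the whole trajectory $B_F(x,\bar x)\le\rho$, and (5) yields $|F_x(x)'d|\le C\sqrt\rho$. Since $F_x(x)'(\bar x-x)\le0$, this proves (7). By (11) it also gives $V=O(\sqrt\rho)$, and then (8) gives $\rho=o(\psi)$.

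In both cases $\rho^{2\beta}=o(\psi)$. The last assertion now follows from (10) for $j\in A$, and from $c_j(\bar x)>0$ for $j\notin A$. ∎

**4.** By Lemma 3, $U$ decreases when the motion is slow. We use test pairs to bound its growth when the motion is fast.

**Lemma 4:** Let $\Omega$ contain no mixed point. Then $\rho=o(t^{-1/(1+\beta)})$ and $F_\infty=F_*$.

*Proof.* If there are no curved constraints, Lemma 3 gives $\sigma/\rho\to\infty$. Since $(1/\rho)^{\cdot}=\sigma^2/\rho^2$, we get $\rho=o(1/t)$, and Lemma 1 applies. Assume that there are curved constraints.

For each similarity class $m$, let $\Omega_m$ be the set of points of $\Omega$ at which a member of the class is active. These compact sets are disjoint. Choose smooth functions $\chi_m\ge0$ with sum $1$ such that $\chi_m=1$ on an open neighborhood of $\Omega_m$. Put $B(y,x)=\sum_m\chi_m(x)B^{(m)}(y,x)$, where $B^{(m)}$ is the common $B_j$ of class $m$.

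Let $j$ belong to class $m$. In the chosen neighborhood $B_j=B$, and outside it $c_j(x(t))$ is bounded away from zero. So $|v_j(B_j-B)|\le C\sigma$ by (4).

Given $p\in X$ and $\eta\ge0$, put $K=\sum_j(c_j(p)-\kappa_j\eta)u_j$ and $b=\eta+B(p,x)$. Then (6) gives, almost everywhere,

$$|\dot K+b\dot U-F_x'(p-x)|\le C\sigma,\qquad|\dot b|\le C\sigma,\qquad\eta\le b\le C.\tag{12}$$

For each index set that is the support of a test pair, fix one such pair. This is a finite family. We use (12) only for these pairs and for one pair $(x_*,0)$ with $x_*\in X_*$. The constants $C$ below are therefore independent of the small number $\varepsilon\in(0,1)$, which we now fix, and of the time $t_0$ chosen below.

Lemma 3 and compactness show that at every sufficiently late time with $\varepsilon\sigma\le2\rho$,

$$\dot U\le-\rho,\qquad c_j\ge\rho^{2\beta}\ \text{ on the support of one of the fixed test pairs}.\tag{13}$$

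If $\varepsilon\sigma>\rho$ for all large $t$, then $\limsup t\rho\le\varepsilon^2$, which implies the bounds (17) and (18) below.

Otherwise choose a time $t_0$ with $\varepsilon\sigma\le\rho$, so late that (13) applies from $t_0$ on. Divide $[t_0,\infty)$ into alternating *slow* and *fast* intervals, beginning with a slow one. A slow interval ends when $\varepsilon\sigma=2\rho$, and a fast one ends when $\varepsilon\sigma=\rho$. By continuity the partition is locally finite. On slow intervals (13) holds, and on fast intervals $\rho\le\varepsilon\sigma$. Put $\bar U(t)=\max_{[t_0,t]}U$.

Let $[a,t]$ be an initial part of a fast interval. For any of the pairs, integration by parts gives

$$\Big|\int_a^tb\dot U-b(t)[U(t)-U(a)]\Big|\le C\int_a^t\sigma\bar U.\tag{14}$$

Take the test pair supplied by (13) at time $a$. Using $\ln r\le2(\sqrt r-1)$, (4) and the monotonicity of $\rho$, we find

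$$K(a)-K(t)=\sum_j\gamma_j\ln\frac{c_j(x(t))}{c_j(x(a))}\le C\rho(a)^{-\beta}\int_a^t\sigma\le C\int_a^t\sigma\rho^{-\beta}.$$

By (7), also $F_x'(p-x)\le C\sigma\rho^{-\beta}$ on $[a,t]$. Integrate (12) and use (14), $b\ge\eta>0$ and $\sigma\le C\sigma\rho^{-\beta}$. The result is

$$U(t)-U(a)\le C\int_a^t\sigma(\rho^{-\beta}+\bar U).\tag{15}$$

Let $Q(T)$ be $U(t_0)$ plus the integral of $\sigma(\rho^{-\beta}+\bar U)$ over the fast part of $[t_0,T]$. Let $\Delta_i$ be the increments of $U$ over the intervals of the partition, cut off at $T$. The function $U$ is non-negative and decreases on slow intervals. So (15) implies

$$\bar U(T)\le CQ(T),\qquad\sum_i|\Delta_i|\le CQ(T).$$

On fast intervals $\sigma\le-\varepsilon\dot\rho/\rho$. Hence, almost everywhere,

$$\dot Q\le\varepsilon(\rho^{-\beta}+CQ)(-\dot\rho/\rho).$$

If $C\varepsilon\le\beta/2$, this gives $\frac{d}{dt}(Q\rho^{\beta/2})\le-\varepsilon\rho^{-1-\beta/2}\dot\rho$. Integrating, and using $\rho\to0$ and $2/\beta\le4$, we obtain

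$$Q(T)\le5\varepsilon\rho(T)^{-\beta}\quad\text{for all large }T.\tag{16}$$

The fast part of $[t_0,T]$ has length at most $\int\varepsilon^2\sigma^2/\rho^2\le\varepsilon^2/\rho(T)$. By (13), the slow part has length at most $\sum_i|\Delta_i|/\rho(T)$. With (16) this proves

$$\limsup_{T\to\infty}T\rho(T)^{1+\beta}\le C\varepsilon.\tag{17}$$

Suppose now that $F_\infty>F_*$, so that $\beta=1$. Apply (12) to $(x_*,0)$. For this pair $K\ge0$ and $F_x'(x_*-x)\le F_*-F_\infty$. Estimate $\int b\dot U$ by (14) on fast intervals and by monotonicity of $U$ on slow ones. We get

$$(F_\infty-F_*)(T-t_0)\le K(t_0)+C\sqrt T+CQ(T).$$

By (16),

$$\limsup_{T\to\infty}T\rho(T)\le C\varepsilon.\tag{18}$$

Let $\varepsilon\to0$. Then (17) gives the asserted rate. If $F_\infty>F_*$, then (18) gives $\rho=o(1/t)$, which contradicts Lemma 1. ∎

*Proof of Theorem 1.* Existence was shown in Lemma 1. If $F_\infty>F_*$, Lemma 2 makes Lemma 4 applicable, and we reach a contradiction. So $F_\infty=F_*$ and $\Omega\subset X_*$. ∎

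**5.** We turn to the rates. Now $\rho=F(x(t))-F_*$.

*Proof of Theorem 2.* Parts (a) and (b) are Lemma 4 with $\beta=1$ and $\beta=1/2$.

For (d) it suffices to show that $\sigma/\rho\to\infty$. If this fails, Lemma 3 applies at some $\bar x\in X_*$, and a curved constraint is active there. We are then in the first case of (d). Kuhn–Tucker vectors of a convex problem are common to all its solutions. Let $v^*\ge0$ be one with a positive curved component. For the test pair of Lemma 3, concavity of the $c_j$ gives

$$F_x(\bar x)'(p-\bar x)=\sum_jv_j^*\nabla c_j(\bar x)'(p-\bar x)\ge\sum_jv^*_jc_j(p)\ge\eta\sum_j\kappa_jv_j^*>0,$$

contrary to that lemma.

For (c), let $x_*$ be the solution, so that $x(t)\to x_*$. A Kuhn–Tucker vector exists because $X^0$ is non-empty. By (d), we may assume that the active constraint $c$ is curved and has multiplier zero. Then $F_x(x_*)$ is orthogonal to $L$.

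Write $v,u$ for the quantities belonging to $c$, and put $B=B_{-c}$. All other $v_j$ are $O(\sigma)$. Take $d=x_0-x_*$ in (3). Since $\nabla c(x_*)'d\ge c(x_0)>0$, inequality (5) gives, for $t\ge t_0$ with $t_0$ large,

$$|v|\le C(\sqrt\rho+\sigma).\tag{19}$$

By (6) and convexity, uniformly in $y\in Z$,

$$F(x)-F(y)+v\,[c(y)+B(y,x)]\le C\sigma.\tag{20}$$

Introduce the non-increasing function

$$\delta(t)=\sup_{s\ge t}\|\nabla c(x(s))-\nabla c(x_*)\|.$$

Suppose $v(t)>0$. Apply (20) with $y=x_*$ and with $y=x(s)$, $s\ge t$. It gives $\rho\le C\sigma$, and $vB(y,x)\le C\sigma$ for all these $y$. By (5) and the triangle inequality, $v\delta^2\le C\sigma$. By (19), $v\le C\sigma\rho^{-1/2}$. Multiplying the last two bounds and taking the square root, we find

$$v\delta\le C\sigma\rho^{-1/4}\le C\sigma^2\rho^{-5/4}.$$

Hence $\int_{t_0}^Tv_+\delta\le C\rho(T)^{-1/4}$, where $v_\pm=\max(\pm v,0)$.

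Since $u>0$ and $\delta$ does not increase, integration by parts gives $\int_{t_0}^Tv\delta\ge-u(t_0)\delta(t_0)$. So also $\int_{t_0}^Tv_-\delta\le C\rho(T)^{-1/4}$.

Finally, (20) with $y=x_*$ and (5) give $\rho\le C\sigma+v_-\delta\|x-x_*\|$. Integrating over $[T/2,T]$, we obtain

$$\tfrac12T\rho(T)\le C\sqrt{T\rho(T/2)}+o(1)\,\rho(T)^{-1/4}.$$

The first term on the right is $o(T^{1/6})$ by (b). If $\rho(T)\ge\varepsilon T^{-4/5}$ for some $\varepsilon>0$ and arbitrarily large $T$, then along these $T$ the left side is at least $\varepsilon T^{1/5}/2$ and the right side is $o(T^{1/5})$. This contradiction proves (c). ∎

**6.** It remains to construct the slow example. The trajectory is first pressed exponentially close to the boundary. It is then carried to a place where the multiplier is negative but small, and it cannot leave until the slack has grown again. This is repeated on smaller and smaller scales.

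*Proof of Theorem 3.* Take $x_0=(3,2,2)$ and $h(x)=2-x^1+\varphi(x^3)$ with $\varphi\ge0$. The constraint $x^1\ge0$ is never active, so the constraint qualification holds on all of $X$.

Starting from zero, we build $F$ and $\varphi$ as sums of non-negative convex increments with Lipschitz gradients. After step $k$ the partial sums $F_k,\varphi_k$ will have two properties:

(i) $F_k(x)$ and $\varphi_k(x^3)$ vanish on an open cube in $(1,3)^3$ whose center $q_k$ has first coordinate $2$;

(ii) the corresponding trajectory satisfies $F_k(x(t_k))>\omega(t_k)t_k^{-4/5}$ at some time $t_k>k$.

Initially only (i) is required, with $q_0=(2,2,2)$. Measure an increment $f$ by the sum of $|f(0)|$, $\|f_x(0)\|$ and the Lipschitz constant of $f_x$. The field (2) is now locally Lipschitz on $X^0$, so on finite time intervals the trajectory depends continuously on the data. Thus (ii) survives all perturbations below some positive tolerance. We take the increments so small that their norms are summable, that $\varphi(2)\le1/2$, and that those made after any step add up to less than the tolerance of that step.

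*The increments.* At step $k$ use the coordinates $(\lambda,y,z)=(x-q_{k-1})/r$. Here $r<1/k$ is so small that $[-200,200]^3$ lies in the preceding cube. Add $r\alpha z_+^2/2$ to $\varphi_{k-1}$ and $\eta G$ to $F_{k-1}$, where

$$2G=(|y|-100)_+^2+(-z-2)_+^2+\ell_{1+}^2+\ell_{2+}^2+\ell_{3+}^2,$$

$$\ell_1=\lambda+\varepsilon(Y-41),\qquad\ell_2=\varepsilon(z+1)-2\sqrt\varepsilon\,\lambda/\alpha,\qquad\ell_3=\varepsilon(Y-z),$$

and $Y=50\pm(y-\bar y)$. Fix $\alpha\in(0,1)$ and then $\eta>0$ so that the increments are small enough for all $\varepsilon\in[0,1]$, all $|\bar y|\le100$ and both signs. Constants below may depend on the step, but not on $\varepsilon$.

Feasible points satisfy $\lambda\ge\alpha z_+^2/2$. Hence the feasible level sets of $G$ are bounded. Moreover, there is $\theta>0$ such that, for all small $\varepsilon$, feasible points with $G<\theta$ lie in the region

$$0\le\lambda\le1,\qquad|y|\le101,\qquad-3\le z\le1,\tag{21}$$

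where all earlier increments vanish.

For $\varepsilon=0$ the problem does not depend on $\bar y$ or on the sign. By Theorem 1, its trajectory approaches the set $\{\lambda=0,\ |y|\le100,\ -2\le z\le0\}$. Near this set $y$ is constant or moves monotonically toward $[-100,100]$, so it has a limit. Take this limit as $\bar y$, with the plus sign if $\bar y\ge0$ and the minus sign otherwise. Then $|Y|\le50$ implies $|y|\le100$.

Choose a time $T$ at which $|Y-50|<1$ and $F_k<\eta\theta$. These inequalities persist for small $\varepsilon>0$. Since $F_k$ does not increase, the trajectory stays in (21) after time $T$.

*The motion after time $T$.* Use $\eta(t-T)/r$ as the new time. Put

$$c=\lambda-\alpha z_+^2/2,\qquad a_i=x^i/r,\qquad H=a_1+a_3\alpha^2z_+^2+c.$$

In the region (21), system (2) gives

$$\dot Y=-a_2G_Y,\qquad\dot z=-\frac{a_3}{H}\big[(a_1+c)G_z+a_1\alpha z_+G_\lambda\big],\qquad v:=-\frac{\dot c}{c}=\frac{a_1G_\lambda-a_3\alpha z_+G_z}{H},\tag{22}$$

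where

$$G_\lambda=\ell_{1+}-2\sqrt\varepsilon\,\ell_{2+}/\alpha,\qquad G_z=-(-z-2)_++\varepsilon\ell_{2+}-\varepsilon\ell_{3+}.$$

Also $G_Y\ge\varepsilon(\ell_{1+}+\ell_{3+})$ for $Y\ge-50$, with equality for $|Y|\le50$. Since $\ell_{2+},\ell_{3+}\le C\varepsilon$, we have

$$v\ge\ell_{1+}/C-C\varepsilon^{3/2}.\tag{23}$$

While $Y\ge5$ we have $-\dot Y\ge4a_2\varepsilon^2$. So $Y$ decreases to $5$ within time $O(\varepsilon^{-2})$ and never exceeds $5$ afterwards.

During the passage from $Y=49$ to $Y=42$ we have $\ell_1\ge\varepsilon$. Hence $-\dot Y\le C\varepsilon\ell_1$ and, for small $\varepsilon$, $v\ge\ell_1/(2C)$. The non-negative quantity $-\ln c$ therefore increases by at least a constant multiple of $1/\varepsilon$. By (23), there is $\mu>0$, independent of $\varepsilon$, such that $c\le\varepsilon/2$ from the moment when $Y=42$ until time $\mu\varepsilon^{-5/2}$. We restrict attention to this period.

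Whenever $Y\le40$ and $z\le\sqrt\varepsilon$, we have $\lambda\le\varepsilon$, and so $\ell_1\le0$ and $G_\lambda\le0$. If in addition $Y\ge5$, then $\ell_{2+}\le2\varepsilon\le\ell_3/2$, which gives $G_z\le-\varepsilon\ell_3/2$, while $-\dot Y=a_2\varepsilon\ell_3$. Since $a_3/a_2\ge1/3$ and $(a_1+c)/H=1-O(\varepsilon)$, formula (22) yields $\dot z\ge-\dot Y/7$. As $z\ge-3$, the inequality $z\ge\sqrt\varepsilon$ must hold at some moment while $Y$ passes from $40$ to $5$.

At $z=\sqrt\varepsilon$ with $Y\le40$ we have $\ell_1\le0$ and, for small $\varepsilon$, $\ell_2>0$. The square bracket in (22) is then at most $(c-a_1)\varepsilon\ell_2<0$, so $\dot z>0$. Thus $z\ge\sqrt\varepsilon$ persists until time $\mu\varepsilon^{-5/2}$.

At that time either $\ell_2\ge\varepsilon/2$ or $\lambda\ge\alpha\sqrt\varepsilon/4$. In the second case $\ell_1\ge\varepsilon$ for small $\varepsilon$. In both cases $G\ge\varepsilon^2/8$. In the original time this means

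$$F_k(x(t_k))\ge\eta\varepsilon^2/8,\qquad t_k=T+r\mu\eta^{-1}\varepsilon^{-5/2}.$$

As $\varepsilon\to0$, the product $t_k^{4/5}F_k(x(t_k))$ stays bounded away from zero, whereas $\omega(t_k)\to0$. A small $\varepsilon$ therefore gives (ii). Property (i) holds near the point $(\lambda,Y,z)=(0,-3,-3/2)$. This completes the step.

*The limit problem.* The sums $F$ and $\varphi$ are convex with Lipschitz gradients, and $Z$ is bounded because of the first step. By the choice of tolerances, $F(x(t_k))\ge\omega(t_k)t_k^{-4/5}$ for every $k$.

The solution sets of the successive problems are non-empty, compact and nested. They contain the points $q_k$, and by (21) their diameters tend to zero. Their common point $x_*$ is the only feasible zero of $F$, so it is the unique solution and $F_*=0$. It lies in $(1,3)^3$ and has first coordinate $2$. Hence $h$ is the only constraint active there. ∎

## References

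1. Yu. G. Evtushenko. Algorithms for solving non-linear programming problems. Optimization Techniques, IFIP Technical Conference (Novosibirsk, 1974), Springer, 1975.
2. F. Alvarez, J. Bolte, O. Brahic. Hessian Riemannian gradient flows in convex programming. SIAM J. Control Optim., 2004, 43, No. 2, 477–501.
3. J. Bolte, M. Teboulle. Barrier operators and associated gradient-like dynamical systems for constrained minimization problems. SIAM J. Control Optim., 2003, 42, No. 4, 1266–1292.
4. Yu. G. Evtushenko, V. G. Zhadan. Barrier-projective methods for nonlinear programming. Comput. Math. Math. Phys., 1994, 34, No. 5, 579–590.
5. P. Tseng, I. M. Bomze, W. Schachinger. A first-order interior-point method for linearly constrained smooth optimization. Math. Program., 2011, 127, 399–424.
6. I. M. Bomze, P. Mertikopoulos, W. Schachinger, M. Staudigl. Hessian barrier algorithms for linearly constrained optimization problems. SIAM J. Optim., 2019, 29, No. 3, 2100–2127.
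7. H. Chen, J. Fan, A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.
8. I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026.
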